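# Imperfect Human Feedback Is Easier than Corruption: a Tale from Indifference Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Imperfect Human Feedback (LIHF), a learner maximizes a strongly concave utility from comparisons whose error at round $t$ is $O(t^{\rho-1})$. Cheng et al. (2025) asked whether this is easier than learning under arbitrary corruption of the same total size $T^\rho$, and gave evidence that it is not. We prove that it is easier by a power of $T$ once the utility has Hölder smoothness $\beta>2$. On every polytope and every smooth convex body of dimension at least two, the minimax regret is
$$\tilde\Theta\big(\sqrt T+T^{\,1-(2-2/\beta)(1-\rho)}\big),$$
and attaining it requires no knowledge of $\rho$. Arbitrary corruption still forces $\Omega(T^\rho)$. We also determine the minimax exponent on the hardest convex bodies, where it has four phases. There, ignorance of $\rho$ has a polynomial price, and we find the optimal efficiency-robustness tradeoff among all algorithms. Our learner tolerates a link function that is unknown, discontinuous and different in every round. The main tool is a rigidity lemma that recovers gradients from approximate indifference curves.

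## 1 Introduction

People who give comparative feedback to a recommender system or a generative model misjudge their own preferences, but they improve with experience. Cheng et al. (2025) model this as a continuous dueling bandit (Yue and Joachims, 2009) in which the perceived utility difference at round $t$ is wrong by $O(t^{\rho-1})$. Their motivating question is whether an improving human is easier to learn from than an adversary with the same total budget. They state upper and lower regret bounds of order $\max\{\sqrt T,T^\rho\}$ in $T$. This suggests that every unit of human error must be paid for in regret.

However, the two kinds of error behave differently. An adversary can spend heavily on a few informative comparisons. An improving human eventually errs only on close calls, and a learner can avoid close calls. To find the top of a hill, one can trace a contour on the slope, where a small error in height barely moves the contour, and infer the summit from its shape. The lower bound of Cheng et al. leaves no room for this, because its action set has radius $O(T^{(\rho-1)/2})$ and shrinks with the horizon. This paper determines what happens on a fixed action set.

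**Model and Contributions.** We keep their model of imperfection, let the utility have Hölder smoothness $\beta>2$, and weaken the assumptions on the link. Define
$$\gamma=2-\frac2\beta,\qquad E(\rho)=\max\Big\{\frac12,\ 1-\gamma(1-\rho)\Big\},\qquad b^*=\frac{2\beta-1}{4\beta-3}.$$
We prove the following exponents of $T$ in the minimax regret.

| Feedback | Action set | Exponent |
|---|---|---|
| Arbitrary corruption of total size $T^\rho$ | any | at least $\max\{1/2,\rho\}$ |
| $\rho$-imperfect | any polytope or smooth body | $E(\rho)$ |
| $\rho$-imperfect | the hardest convex body | $\max\{E(\rho),\min\{\rho,b^*\}\}$ |

The first main result is the second row. Since $E(\rho)<\rho$ for all $\rho\in(1/2,1)$, it answers the question of Cheng et al. positively. The quadratic utilities of their lower bound and experiments are smooth of every order. For these, the regret is $\tilde O(\sqrt T)$ whenever $\rho<3/4$. Even if the Hessian is only continuous, regret $o(T^\rho)$ is attainable for every fixed utility (Proposition 2).

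The second main result concerns general convex bodies, where exploring near the boundary can be expensive. The third row contains a plateau, on which a more accurate human does not improve the exponent. No single learner attains this row for all $\rho$. We give a one-parameter family of learners and prove that it traces the Pareto frontier.

The results are tight in $T$ up to logarithms. The dependence on the dimension is polynomial but not optimized, and we make no claim about running time.

**Comparisons with Related Works.** Kumagai (2017) obtained $\tilde O(\sqrt T)$ regret for uncorrupted strongly concave dueling bandits, matching the lower bound of Shamir (2013). In linear bandits, errors of size $\epsilon$ cost at least order $\epsilon$ per round (Lattimore et al., 2020), and the optimal costs of weak and strong corruption differ by a factor $\sqrt d$ (Liu et al., 2024). Bounds that grow as the square root of the corruption are known when regret is measured on the corrupted losses (Ito, 2021). Our regret is measured on the true utility.

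Exploiting higher smoothness by querying far from the optimum goes back to Polyak and Tsybakov (1990). In that literature, adversarial errors of size $\epsilon$ in function *values* lead to optimization error of order $\epsilon^{\gamma}$; see Loginov et al. (2026) and the references there. The exponent $\gamma$ and the bump functions in our lower bounds come from this line of work. Those methods combine numerical values so that Taylor terms cancel, and they are not charged for their queries. A rough link destroys the cancellation, and charging for queries creates the additional phases.

Jamieson et al. (2012) optimize from comparisons without a fixed link, at rate $T^{-1/2}$ and without constraints. Our fitting routine extends the active ellipsoid search of Yao et al. (2022) from linear utilities to polynomials. To our knowledge, the rigidity argument, the regret exponents and the tradeoff are new.

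## 2 The Problem of LIHF with Smooth Utilities

**Notation.** $\mathbb B(x,r)$ is a closed Euclidean ball, $\partial_uF=u^\top\nabla F$, and $\operatorname{osc}_UF=\max_UF-\min_UF$. Derivatives are measured in operator norm. Positive constants $c,C$ may change between lines. They depend only on the model parameters below, and never on $T$ or $\rho$. In the upper bounds they depend polynomially on $d$ when the other parameters are fixed. A tilde hides powers of $\log T$.

**Basics of Continuous Dueling Bandits.** At round $t$ the learner presents $a_t,a'_t\in\mathcal A$. Given the past, the user picks $a_t$ with probability
$$\sigma_t\big(\mu(a_t)-\mu(a'_t)+c_t\big).$$
Both $\sigma_t$ and $c_t$ may depend on the past and on the presented pair. We assume:

1. The set $\mathcal A\subset\mathbb R^d$, $d\ge2$, is convex and compact, with $\mathbb B(0,R_0)\subseteq\mathcal A\subseteq\mathbb B(0,R)$ and $R_0\le1\le R$.
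2. For some $\beta>2$ and $k=\lceil\beta\rceil-1$, the utility satisfies on $\mathcal A$
$$\nabla^2\mu\preceq-\alpha I,\qquad \|D^j\mu\|\le L\ \ (1\le j\le k),\qquad \|D^k\mu(x)-D^k\mu(y)\|\le L\|x-y\|^{\beta-k}.$$
3. Each link satisfies $\sigma_t(-z)=1-\sigma_t(z)$, and $\ell\min\{z,1\}\le\sigma_t(z)-\frac12\le\bar\ell z$ for $z\ge0$.

The learner knows $\mathcal A,\beta,\alpha,L,\ell,\bar\ell$. For lower bounds we take $L\ge8\alpha R$, $\ell\le1/5$ and $\bar\ell\ge1/2$, so that the logistic link is admissible.

Let $a^*$ maximize $\mu$, and put $g(a)=\mu(a^*)-\mu(a)$ and $\mathcal G(h)=\{a\in\mathcal A:g(a)\le h\}$. For $x\in\mathcal A$ we have $\nabla\mu(a^*)^\top(a^*-x)\ge0$ and
$$\frac\alpha2\|x-a^*\|^2\le g(x)-\nabla\mu(a^*)^\top(a^*-x)\le\frac L2\|x-a^*\|^2.\tag{1}$$
Hence $\mathcal G(r^2)$ has diameter at most $\omega r$, where $\omega=\sqrt{8/\alpha}$.

**Modeling Imperfect Human Feedback.**

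**Definition 1** (Cheng et al., 2025). For $\rho\in[0,1]$, the feedback is *$\rho$-imperfect* if $|c_t|\le C_\kappa t^{\rho-1}$ for all $t$.

In contrast, *arbitrary corruption* is restricted only by $\sum_{t\le T}|c_t|\le T^\rho$.

**Regular Action Sets.** The next condition says that exploring $\lambda$ times farther from an optimum costs at most about $\lambda^2$ times more.

**Definition 2.** Let $a\in\mathcal A$, and let $\mathbf n$ satisfy $\|\mathbf n\|\le1$ and $\mathbf n^\top(a-x)\ge0$ for all $x\in\mathcal A$. Put
$$K_h=\{x\in\mathcal A:\mathbf n^\top(a-x)+\|x-a\|^2\le h\}.$$
The set $\mathcal A$ is *regular* if there is a $\Lambda$ such that, for all such $a,\mathbf n$ and all $0<\delta\le h\le1$,
$$K_\delta-a\subseteq\Lambda\sqrt{\delta/h}\,(K_h-K_h).$$

For regular sets, $\Lambda$ counts as a model parameter.

**Lemma 1.** Every polytope is regular. So is every smooth body, meaning that for some $R_1>0$ each boundary point lies in a ball of radius $R_1$ contained in $\mathcal A$.

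**Learning goal.** The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}[g(a_t)+g(a'_t)]$. By Assumption 3, it is within constant factors of the dueling regret used by Cheng et al. For a given learner, $\mathcal R_T(\rho)$ is its worst-case regret under $\rho$-imperfect feedback, and $\mathcal R_T^{\rm clean}$ is its worst-case regret when all $c_t=0$. Note that $\mathcal R_T^{\rm clean}\le\mathcal R_T(\rho)$.

## 3 The Intrinsic Limit of Smooth LIHF

Put $\nu=(2\beta-2)/(2\beta-1)$, so that $b^*=1-\nu b^*$.

**Theorem 1.** The following hold for every learner and every $T\ge2$, even if the link is known to be logistic and $\rho$ and $T$ are known.

(a) On every action set, $\mathcal R_T(\rho)\ge cT^{E(\rho)}$.

(b) There is an action set $\mathcal A^\star$, depending only on $d$, on which $\mathcal R_T^{\rm clean}\le B$ with $B\in[\sqrt T,T]$ implies
$$\mathcal R_T(\rho)\ge c\min\big\{T^\rho,\ T(B\log^2T)^{-\nu}\big\}\qquad\text{for all }\rho\in[0,1].$$

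Both parts follow from one lemma. A quadratic utility is tilted by a slope $s$ inside a ball of radius $r$, and the user's error hides the tilt up to height $h$. The number $\iota$ bounds the information that one unit of regret can buy.

**Lemma 2** (Hidden Tilt). There is a constant $c_0\in(0,\alpha R_0]$ with the following property. Let $0<r\le1$, $s=c_0r^{\beta-1}$ and $0\le 2h\le C_\kappa T^{\rho-1}$. Let $f$ be affine and nonnegative on $\mathcal A$, with $\|\nabla f\|\le2$. Suppose $f$ vanishes at points $z,z'\in\mathcal A$ with
$$z'_1-z_1=\frac{s}{4\alpha},\qquad \|z'-z\|\le\frac{\sqrt2\,s}{4\alpha}.$$
Put $g_0(x)=\alpha f(x)+\alpha\|x-z\|^2$, and suppose that
$$\big(s\min\{r,|x_1-z_1|\}-h\big)_+^2\le\iota\,g_0(x)\qquad\text{on }\mathcal A.$$
Then every learner has $\mathcal R_T(\rho)\ge\frac{Ts^2}{512\alpha}\exp(-\iota\,\mathcal R_T^{\rm clean})$.

*Proof Sketch of Theorem 1.* For (a), the whole tilt can be hidden when $sr\approx T^{\rho-1}$. For (b), the boundary of $\mathcal A^\star$ has flat pieces of every dyadic width, and we put the optimum on one of width about $s$. On that piece the tilt has height about $s^2$, so it can be hidden. Leaving the piece costs regret that grows linearly with distance, which makes $\iota$ about $s^2r$ up to logarithms. Appendix A gives the proof. ∎

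Smoothness does not help against arbitrary corruption, by the standard argument of masking an initial block of rounds.

**Proposition 1.** Let $\rho>0$. On every action set there are two fixed quadratic utilities such that, under arbitrary corruption, every learner has regret $\Omega(T^\rho)$ on one of them.

## 4 A Tight Algorithm for Smooth LIHF

Our algorithm, **In**difference **Fit**ting (InFit), has a *cap mode* for regular sets and a *ball mode* for general sets. The ball mode takes a parameter $b\in[1/2,b^*]$. Define
$$E_b(\rho)=\max\big\{b,\ E(\rho),\ \min\{\rho,1-\nu b\}\big\}.$$

**Theorem 2.** InFit uses no knowledge of $\rho$, $C_\kappa$ or $T$. The following hold for all $\rho\in[0,1]$ simultaneously.

(a) On every regular action set, cap mode has $\mathcal R_T(\rho)=\tilde O(T^{E(\rho)})$.

(b) On every action set, ball mode has $\mathcal R_T(\rho)=\tilde O(T^{E_b(\rho)})$.

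Together with Theorem 1, this settles the exponents.

**Corollary 1.** The minimax regret is $\tilde\Theta(T^{E(\rho)})$ on every regular set. On $\mathcal A^\star$ it is $\tilde\Theta(T^{\max\{E(\rho),\min\{\rho,b^*\}\}})$, and no action set has a larger exponent. Moreover, for $b\in[1/2,b^*]$, every learner on $\mathcal A^\star$ with $\mathcal R_T^{\rm clean}=\tilde\Theta(T^b)$ has $\mathcal R_T(\rho)=\tilde\Omega(T^{E_b(\rho)})$ for all $\rho$.

*Proof.* The first and last claims follow directly from the theorems. For the upper bound in the second, use $b=1/2$ if $\rho\le b^*$ and $b=b^*$ otherwise. For the lower bound, Theorem 1(a) gives $E(\rho)$. Also, either $\mathcal R_T^{\rm clean}>T^{b^*}$, or Theorem 1(b) applies with $B=T^{b^*}$. ∎

For example, let $\beta=3$. On a ball, cube or simplex, the exponent is $\max\{1/2,(4\rho-1)/3\}$. On $\mathcal A^\star$ it is successively $1/2$, $\rho$, $5/9$ and $(4\rho-1)/3$, with breaks at $\rho=1/2$, $5/9$ and $2/3$. Insisting on $\tilde O(\sqrt T)$ regret with a perfect user raises the plateau from $5/9$ to $3/5$.

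After rescaling utilities by a known constant, we may assume $g\le1$. The subroutines and the constant $c_*$ below are specified in Lemmas 5 and 6.

> **Algorithm 1: InFit**
>
> For $n=1,2,4,\dots$, run the following from round $n$, and interrupt it after round $2n-1$.
>
> **Initialize.** Set $S=W=\mathcal A$. Set $r_{\min}=n^{-1/(4\beta-4)}$ in cap mode and $r_{\min}=n^{-b/(2\beta-1)}$ in ball mode.
>
> **Phase I.** For $j=0,1,\dots$, while $r_j:=2^{-j/2}\ge r_{\min}$:
> 1. Pick $x_0\in S$. Let $U=S\cap\mathbb B(x_0,\omega r_j)$ in cap mode and $U=\mathcal A\cap\mathbb B(x_0,\omega r_j)$ in ball mode. Put $s_j=L(\omega r_j)^{\beta-1}$.
> 2. If $r_j\le c_*$ and $s_j\le c_*r_j$, compute $W'=\mathrm{Refine}(U,x_0,r_j,s_j)$. Replace $W$ by $W\cap W'$ unless this is empty.
> 3. Replace $S$ by $\mathrm{Halve}(S,r_j^2)$.
>
> **Phase II.** For $j=0,1,\dots$, replace $W$ by $\mathrm{Halve}(W,2^{-j})$.

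*Proof Sketch of Theorem 2.* There are four steps, proved in full in Appendix B.

**Step 1: fitting a polynomial to the user's indifference curves**

Fix an epoch $n$ and put $\epsilon=C_\kappa n^{\rho-1}$. A *duel of precision* $\eta\le1$ presents one pair $(a,a')$ for $\lceil4(\ell\eta)^{-2}\log(2n)\rceil$ rounds. Let $\frac12+\hat p$ be the fraction of rounds won by $a$. The winner is $a$ if $\hat p>0$, and $a'$ otherwise.

Call the duel *reliable* if $\eta\ge2\epsilon$. The learner does not know which duels are reliable. With probability at least $1-1/n$, all completed reliable duels satisfy
$$\mu(\text{winner})\ge\mu(\text{loser})-\eta,\tag{2}$$
$$\ell\big(|\mu(a)-\mu(a')|-\eta\big)\le|\hat p|\le\bar\ell\big(|\mu(a)-\mu(a')|+\eta\big).\tag{3}$$
The lemmas below are stated on this event.

Let $V$ be the space of polynomials of degree at most $1$, or at most $k$, with constant terms dropped. Give it the Euclidean norm on coefficients, and let $N=\dim V$. Fix a constant $C_0\ge1$ such that:

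- every Taylor polynomial in $V$ of an admissible utility has norm at most $C_0-1$;
- every polynomial of norm at most $1$ has value, gradient and Hessian bounded by $C_0/2$ on $\mathbb B(0,R+1)$.

**Lemma 3** (Indifference Fitting). Let $U\subseteq\mathcal A$ be compact and $\Theta\subseteq V$ be closed and convex. There is a procedure $\mathrm{Fit}(U,\Theta,\eta)$ that runs $O(\log(2/\eta))$ duels of precision $\eta$ in $U$, and either fails or returns some $P\in\Theta$.

Suppose the duels are reliable, and a Taylor polynomial $Q$ of $\mu$ satisfies $\operatorname{osc}_U(\mu-Q)\le\eta$ and $\mathbb B(Q,\eta/C_0)\subseteq\Theta$. Then Fit does not fail, and with $\zeta=6N\eta$,
$$a,a'\in U,\ \ P(a)=P(a')\quad\Longrightarrow\quad|Q(a)-Q(a')|\le\zeta.\tag{4}$$

**Step 2: recovering gradients from indifference curves**

Property (4) does not say that $P$ is close to $Q$. It does force their gradients to be almost parallel, even on the boundary of $U$ and beyond it.

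**Lemma 4** (Rigidity). Let $U$ be a convex body and $D=U-U$. Let $P,Q$ be polynomials of degree at most $k$ that satisfy (4). Put
$$\Gamma=\max_{x\in U,\,u\in D}|\partial_uP(x)|,\qquad J_{uv}=\partial_uQ\,\partial_vP-\partial_vQ\,\partial_uP.$$
Then for all $M\ge1$, $u,v,w\in D$ and $x\in U+MD$,
$$|J_{uv}(x)|+|\partial_wJ_{uv}(x)|\le CM^{2k}\zeta\Gamma,$$
where $C$ depends only on $d$ and $k$.

**Step 3: locating the optimum more precisely than the user can**

The first subroutine locates the optimum to an accuracy comparable to the precision of its duels.

**Lemma 5** (Halving). There are a constant $c_1\in(0,1)$ and a procedure $\mathrm{Halve}(S,\Delta)$, defined for nonempty compact convex $S\subseteq\mathcal A$ and $0<\Delta\le1$, with the following properties. It runs between $1$ and $O(\log(2/\Delta))$ duels in $S$, with precisions in $[c\Delta,\Delta]$. It returns a nonempty compact convex $S'\subseteq S$. If the duels are reliable and $a^*\in S\subseteq\mathcal G(\Delta)$, then
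$$S\cap\mathcal G(c_1\Delta)\subseteq S'\subseteq\mathcal G(\Delta/2).$$

The second subroutine turns precision $rs$ into accuracy $s^2$, which is much smaller when $s\ll r$.

**Lemma 6** (Refinement). There are a constant $c_*$ and a procedure $\mathrm{Refine}(U,x_0,r,s)$, defined for $r\le c_*$, $0<s\le c_*r$ and compact convex $U$ with $x_0\in U\subseteq\mathcal A\cap\mathbb B(x_0,\omega r)$. It runs $O(\log(2/(rs)))$ duels of precision $2\omega rs$ in $U$, and returns a nonempty compact convex $W'\subseteq U$.

Suppose the duels are reliable, and the Taylor polynomial $Q$ of degree $k$ at $x_0$ satisfies $\|\nabla\mu-\nabla Q\|\le s$ on $U$. Suppose also that one of the following holds:

- (ball) $g(x_0)\le r^2$ and $U=\mathcal A\cap\mathbb B(x_0,\omega r)$;
- (cap) $\mathcal A$ is regular and $\mathcal G(c_1r^2)\subseteq U\subseteq\mathcal G(r^2)$.

Then $a^*\in W'\subseteq\mathcal G(Cs^2)$.

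**Step 4: adapting to the unknown imperfection**

In InFit, Refine has precision about $r_j^\beta$ and accuracy about $r_j^{2\beta-2}$. It is reliable down to $r_j\approx\epsilon^{1/\beta}$, where its accuracy is $\epsilon^\gamma$. Later calls may be misled, but they can only shrink $W$, so they cannot undo this accuracy. Apart from the effect of the user's error, iteration $j$ costs about $r_j^{2-2\beta}$ in cap mode and $r_j^{1-2\beta}$ in ball mode. These costs dictate the two choices of $r_{\min}$. ∎

### 4.1 Further Applications of the Framework

The first application drops the Hölder condition altogether.

**Proposition 2.** Let $\mathcal A$ be regular, and let $\rho\in(1/2,1)$ and $C_\kappa$ be known. One learner has $\mathrm{Reg}_T=o(T^\rho)$ for every fixed $C^2$ utility with $-LI\preceq\nabla^2\mu\preceq-\alpha I$ and $\|\nabla\mu\|\le L$, uniformly over $\rho$-imperfect feedback.

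The second concerns pure optimization. Its first part uses the imprecise comparisons of Ajtai et al. (2016). Its second part uses the oracle of Jamieson et al. (2012) with linear margin, and attains the Polyak–Tsybakov rate under constraints.

**Proposition 3.** The following hold on every action set, and both exponents are optimal.

1. Suppose the user answers correctly whenever the two utilities differ by more than a known $\epsilon\in(0,1]$, and arbitrarily otherwise. Then $O(\log^2(2/\epsilon))$ comparisons find an action with $g\le C\epsilon^{2-2/\beta}$.
2. Suppose all $c_t=0$, and drop the upper bound on the link in Assumption 3. Then $T$ comparisons find an action with $\mathbb Eg=\tilde O(T^{-(\beta-1)/\beta})$.

Finally, the assumption $d\ge2$ is necessary when the link may vary.

**Proposition 4.** If $d=1$ and $\mathcal A=[-1,1]$, every learner has $\mathcal R_T(\rho)=\Omega(T^\rho)$, even for quadratic utilities.

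The proofs are in Appendix C.

## 5 Conclusion

For smooth, strongly concave utilities, a learner's regret can be polynomially smaller than the total error of an improving human, which is impossible under arbitrary corruption. We determined the exponent on regular action sets and on the hardest convex bodies, together with the price of not knowing the imperfection rate. The optimal dependence on $d$ remains open. So does an efficient implementation in high dimension, since Fit searches for tied pairs by solving a nonconvex problem.

## Appendix A. Proofs for Theorem 1

### A.1 Proof for Lemma 2

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B(0,1/2)$ and $0$ outside $\mathbb B(0,1)$. Put
$$\psi(x)=s(x_1-z_1)\,\chi\Big(\frac{x-z}r\Big),\qquad\mu_0=-g_0,\qquad\mu_1=\mu_0+\psi.$$
The function $\psi$ is $c_0r^\beta$ times a fixed function of $(x-z)/r$. For small $c_0$, its derivatives of orders $1,\dots,k$ and the Hölder constant of $D^k\psi$ are therefore at most $\alpha$. Since $L\ge8\alpha R$, both utilities are admissible. Also $|\psi(x)|\le s\min\{r,|x_1-z_1|\}$.

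The gap function of $\mu_0$ is $g_0$. Let $g_1$ be that of $\mu_1$. Since $\|z'-z\|\le r/2$,
$$\mu_1(z')\ge\frac{s^2}{4\alpha}-\frac{s^2}{8\alpha},\qquad\text{so}\qquad g_1(x)\ge\frac{s^2}{8\alpha}-s\|x-z\|.$$
If $\|x-z\|\le s/(16\alpha)$, then $g_1(x)\ge s^2/(16\alpha)$. Otherwise $g_0(x)\ge s^2/(256\alpha)$. Thus
$$g_0+g_1\ge\frac{s^2}{256\alpha}\qquad\text{on }\mathcal A.\tag{5}$$

Environment $0$ has utility $\mu_0$ and no corruption. Environment $1$ has utility $\mu_1$ and $c_t=\tilde\psi(a'_t)-\tilde\psi(a_t)$, where $\tilde\psi$ is $\psi$ clipped to $[-h,h]$. Both are $\rho$-imperfect up to round $T$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript.

The KL divergence between Bernoulli laws with logits $x$ and $y$ is at most $(x-y)^2/8$, because $\log(1+e^x)$ has second derivative at most $1/4$. By hypothesis $(\psi-\tilde\psi)^2\le\iota g_0$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac\iota4\,\mathbb E_0\sum_t[g_0(a_t)+g_0(a'_t)]\le\iota\,\mathcal R_T^{\rm clean}.$$
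By (5), the two regrets sum to at least $\frac{2Ts^2}{256\alpha}\int\min\{d\mathbb P_0,d\mathbb P_1\}$. The Bretagnolle–Huber inequality bounds this integral below by $\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$. The larger regret is at least half of the sum. ∎

### A.2 Proof for Theorem 1

**(a)** Use Lemma 2 with $f=0$, $z=0$ and $z'=(s/(4\alpha),0,\dots,0)$.

First take $r=cT^{(\rho-1)/\beta}$ with $c$ small, and $h=sr$. Then $\iota=0$ is allowed, so $\mathcal R_T(\rho)\ge cT^{1-\gamma(1-\rho)}$.

Next take $s=c_0T^{-1/4}$ and $h=0$. Then $\iota=s^2/\alpha$ is allowed. Either $\mathcal R_T^{\rm clean}\ge\sqrt T$, or $\iota\mathcal R_T^{\rm clean}\le C$. In both cases $\mathcal R_T(\rho)\ge c\sqrt T$. This second bound uses no corruption.

**(b)** Define the convex function and the body
$$\varphi(t)=-\frac12+\frac14\sum_{i\ge2}\frac{(t-2^{-i})_+}{i^2},\qquad\mathcal A^\star=\{x\in\mathbb B(0,1):x_2\ge\varphi(x_1)\}.$$
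The slopes of $\varphi$ lie in $[0,1]$, so $\mathcal A^\star\supseteq\mathbb B(0,1/4)$.

Let $i\ge2$ be the smallest integer for which $s=\alpha2^{-i}$ satisfies
$$s\le c_0,\qquad 2s^2/\alpha\le C_\kappa T^{\rho-1},\qquad s^2\le(B\log^2T)^{-\nu}.$$
Then $i\le C\log T$ and $s^2\ge c\min\{T^{\rho-1},(B\log^2T)^{-\nu}\}$. Define $r$ by $s=c_0r^{\beta-1}$, and put $h=s^2/\alpha$.

On $I=[2^{-i-1},2^{-i}]$, the function $\varphi$ agrees with an affine function $\varphi_i$. Take $f(x)=x_2-\varphi_i(x_1)$. Let $z$ and $z'$ be the points $(t,\varphi(t),0,\dots,0)$ with $t=2^{-i-1}$ and $t=2^{-i-1}+2^{-i-2}$, respectively. They satisfy the conditions of Lemma 2.

Write $\delta(x)=\operatorname{dist}(x_1,I)$. The slope of $\varphi$ jumps by at least $1/(4(i+1)^2)$ at each end of $I$. Hence $f\ge\delta/(4(i+1)^2)$ on $\mathcal A^\star$. Also $s|x_1-z_1|\le h+s\delta(x)$. Therefore
$$\big(s\min\{r,|x_1-z_1|\}-h\big)_+^2\le s^2r\,\delta(x)\le\frac{4(i+1)^2s^2r}{\alpha}\,g_0(x).$$
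Since $s^2r=Cs^{2/\nu}\le C/(B\log^2T)$, we may take $\iota\le C/B$. Lemma 2 gives $\mathcal R_T(\rho)\ge cTs^2$. ∎

### A.3 Proof for Proposition 1

Take $\mu_0=-\alpha\|x\|^2$ and $\mu_1=\mu_0+c_0x_1$. Inequality (5) holds with $s=c_0$. Making $\mu_1$ answer like $\mu_0$ costs at most $2c_0R$ per round. The adversary can do so for the first $\Omega(T^\rho)$ rounds. During these rounds the two transcripts have the same law, and (5) gives the claim. ∎

## Appendix B. Proofs for Theorem 2

We first verify (2) and (3). In a duel of length $m$, let $\frac12+\bar p$ be the average conditional probability that $a$ wins. By the Azuma–Hoeffding inequality,
$$\mathbb P(|\hat p-\bar p|\ge\ell\eta/2)\le2e^{-m\ell^2\eta^2/2}\le2(2n)^{-2}.$$
An epoch has at most $n$ duels. So with probability at least $1-1/n$, no completed duel has such a deviation.

Put $z=\mu(a)-\mu(a')$. In a reliable duel $|c_t|\le\eta/2$, so $|\bar p|\le\bar\ell(|z|+\eta/2)$. If $|z|\ge\eta$, then $\bar p$ has the sign of $z$ and $|\bar p|\ge\ell(|z|-\eta/2)$. These bounds give (2) and (3).

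### B.1 Proof for Lemma 3

We use the shallow-cut ellipsoid lemma (Grötschel et al., 1988, Section 3.3). For $N\ge2$, the set $\{x\in\mathbb R^N:\|x\|\le1,\ x_1\ge-1/(2N)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(24N)}$ times that of the unit ball.

Start from $\mathcal E=\mathbb B(0,C_0)\subset V$. Repeat the following, with $P$ the center of $\mathcal E$.

1. If $P\notin\Theta$, cut with a halfspace through $P$ that contains $\Theta$.
2. Otherwise, look for $a,a'\in U$ with $P(a)=P(a')$ and $\max_{F\in\mathcal E}|F(a)-F(a')|>6N\eta$. If there is such a pair, duel it, and cut with $\{F:F(\text{winner})-F(\text{loser})\ge-3\eta\}$.
3. If there is no such pair, return $P$.

In case 2, the functional $F\mapsto F(a)-F(a')$ vanishes at the center, and $3\eta/(6N\eta)=1/(2N)$. So after either kind of cut, the shallow-cut lemma supplies a new enclosing ellipsoid. The procedure fails if it makes more than $24N^2\log(C_0^2/\eta)$ cuts.

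Under the hypotheses, (2) gives $Q(\text{winner})-Q(\text{loser})\ge-2\eta$. Hence every $F\in\mathbb B(Q,\eta/C_0)$ survives every cut. The volume of $\mathcal E$ never falls below that of this ball, so the procedure does not fail. On termination $Q\in\mathcal E$, and the stopping rule gives (4). ∎

### B.2 Proof for Lemma 4

Assume $\Gamma>0$, since otherwise $P$ is constant and $J_{uv}=0$. Let $z$ be the centroid of $U$ and $\theta=1/(d+1)$. The Minkowski–Radon inclusion $-(U-z)\subseteq d(U-z)$ gives
$$z+\theta D\subseteq U\subseteq z+D.$$
Write $J=J_{uv}$. Let $m$ be the maximum of $|J|$ on $z+\frac\theta2D$, attained at $y$.

A univariate polynomial of degree at most $2k$ that is bounded by $1$ on $[-1,1]$ has coefficients bounded in terms of $k$. So it is $O(t^{2k})$ on $[-t,t]$ for $t\ge1$, and its derivative at $0$ is $O(1)$. Apply the first fact to $J$ on lines through $z$, and then the second on segments $x+[-1,1]w$. This gives
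$$|J(x)|+|\partial_wJ(x)|\le C'M^{2k}m\qquad(x\in U+MD,\ w\in D),\tag{6}$$
with $C'=O(d^{2k})$. It remains to bound $m$.

Follow the flow
$$\dot x=u\,\partial_vP(x)-v\,\partial_uP(x),\qquad x(0)=y.$$
Along it, $\frac{d}{dt}P=0$ and $\frac{d}{dt}Q=J$. While $x\in U$, the velocity lies in $2\Gamma D$.

Put $\delta=\min\{\theta/4,1/(2C')\}$. Up to time $\delta/(2\Gamma)$, the trajectory stays in $y+\delta D$, which lies in the interior of $U$. There, (6) gives $|J-J(y)|\le m/2$. So $Q$ changes by at least $m\delta/(4\Gamma)$ while $P$ is constant. By (4), $m\le4\zeta\Gamma/\delta$. Substituting into (6) proves the lemma. ∎

### B.3 Proof for Lemma 5

**A linear fit.** Let $U$ be compact and convex with $L\operatorname{diam}(U)^2\le2\eta$. The linearization $Q$ of $\mu$ at a point of $U$ has $\operatorname{osc}_U(\mu-Q)\le\eta$. Run Fit in degree one with $\Theta=V$ to get $P$.

Let $a^+$ maximize and $a^-$ minimize $P$ on $U$, and duel them at precision $\eta$. If $a^-$ wins, negate $P$ and swap the two points. We claim that
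$$\operatorname{osc}_U(\mu-\lambda P)\le14d\eta\qquad\text{for some }\lambda\ge0.\tag{7}$$

If $P$ is constant on $U$, then (4) gives this with $\lambda=0$. Otherwise put $w=a^+-a^-$, so that $Q(w)\ge-2\eta$ by (2). For $u\in U-U$, put $t=P(u)/P(w)\in[-1,1]$. The vector $(u-tw)/2$ lies in $U-U$, and $P$ vanishes on it. By (4),
$$|Q(u)-tQ(w)|\le12d\eta.$$
With $\lambda=Q(w)_+/P(w)$, we get $|Q(u)-\lambda P(u)|\le(12d+2)\eta$. This proves (7).

If any call to Fit fails, Halve returns $S$. Otherwise it proceeds in two parts, with
$$K=\frac{56dL}\alpha,\qquad\tau=\frac{\ell}{512K^2\bar\ell},\qquad c_1=2K\tau,\qquad h=c_1\Delta,\qquad\xi=4Kh=\frac{\ell\Delta}{64\bar\ell}.$$

**Part 1: finding a good point.** This is a comparison-based version of the method of Frank and Wolfe (1956). Start from any $x\in S$. Repeat $\lceil\tau^{-1}\log(1/\tau)\rceil$ times: make a linear fit on $(1-\tau)x+\tau S$ with $\eta=4L\tau^2\Delta/\alpha$, and move $x$ to $a^+$.

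The diameter condition holds because $\operatorname{diam}(S)^2\le8\Delta/\alpha$. Comparing $a^+$ with $(1-\tau)x+\tau a^*$ through (7) gives
$$g(a^+)\le(1-\tau)g(x)+K\tau^2\Delta.$$
So the final point has $g(x)\le\tau\Delta+K\tau\Delta\le h$.

**Part 2: finding a good set.** Let $U=S\cap\mathbb B(x,\omega\sqrt h)$, which contains $S\cap\mathcal G(h)$. Make a linear fit on $U$ with $\eta=16Lh/\alpha$, so that $14d\eta=\xi$. Let $\hat p$ be the statistic of its last duel, and put $M=\lambda\operatorname{osc}_UP$. By (7),
$$|\mu(a^+)-\mu(a^-)-M|\le\xi.$$

If $|\hat p|\le\ell\Delta/4$, return $U$. By (3), $M\le\Delta/4+2\xi$. Hence $\operatorname{osc}_U\mu\le\Delta/4+3\xi\le\Delta/2$, which suffices because $a^*\in U$.

Otherwise return
$$S'=\{y\in U:P(y)\ge P(a^+)-\tfrac14\operatorname{osc}_UP\}.$$
By (3), $M\ge14\xi$. Also $M\le\Delta+\xi$. Every $y\in S\cap\mathcal G(h)$ has $\lambda(P(a^+)-P(y))\le h+\xi\le M/4$, and so lies in $S'$. Every $y\in S'$ has $g(y)\le M/4+\xi\le\Delta/2$. ∎

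### B.4 Proof for Lemma 6

Put $\eta=2\omega rs$, $D=U-U$ and $\mathcal B=\mathbb B(x_0,2\omega r)$. Then $\operatorname{osc}_U(\mu-Q)\le\eta$, and $a^*\in U$ under either hypothesis. Let
$$\Theta_0=\{P\in V:-2LI\preceq\nabla^2P\preceq-\tfrac\alpha2I\ \text{ on }\mathcal B\}.$$
On $\mathcal B$ we have $\|\nabla^2Q-\nabla^2\mu(x_0)\|\le Cr$. So for small $c_*$, we have $\eta\le1$, $\mathcal B\subseteq\mathbb B(0,R+1)$ and $\mathbb B(Q,\eta/C_0)\subseteq\Theta_0$.

Let $r_U$ be the inradius of $U$. Call $U$ *fat* if $r_U\ge c_2r$, and *thin* otherwise. The constant $c_2\le\omega R_0/(2R)$ is fixed in the thin case below, and $c_*$ is fixed after it. Under (ball), $U$ contains $x_0+\frac{\omega r}{2R}(\mathcal A-x_0)$, so it is fat.

Refine calls $\mathrm{Fit}(U,\Theta,\eta)$ in degree $k$, with a set $\Theta\subseteq\Theta_0$ chosen according to the case. If Fit fails, Refine returns $U$. Otherwise it returns
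$$W'=\{y\in U:P(y)\ge\max_UP-C_5s^2\}$$
for a large constant $C_5$. This set is convex because $P\in\Theta_0$.

We will show that for each $x\in U$ there is a $\lambda\in[c,C]$ with
$$\big|(\nabla\mu(x)-\lambda\nabla P(x))^\top(y-x)\big|\le Cs\sqrt{g(x)+g(y)}\qquad\text{for all }y\in U.\tag{8}$$
By (1), $\|y-x\|\le C\sqrt{g(x)+g(y)}$. So it suffices to prove (8) with $Q$ in place of $\mu$.

**The fat case.** Take $\Theta=\Theta_0$. Fix $x\in U$ and write
$$p=\nabla P(x),\qquad q=\nabla Q(x),\qquad H=-\nabla^2P(x),\qquad G=-\nabla^2Q(x).$$
Here $D\supseteq\mathbb B(0,2c_2r)$ and $\Gamma\le Cr(\|p\|+r)$. For unit vectors $u,v,w$, Lemmas 3 and 4 give
$$|J_{uv}|\le Cs(\|p\|+r),\qquad|\partial_wJ_{uv}|\le C\frac sr(\|p\|+r)\qquad\text{on }\mathcal B.\tag{9}$$

Since $d\ge2$, there are orthonormal $u,v$ with $p=\|p\|u$ and $q=q_1u+q_2v$. If $p=0$, choose them so that $q_2=0$. Then $J_{uv}(x)=-q_2\|p\|$.

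We claim that $|q_2|\le Cs$. If $\|p\|\ge\alpha\omega r/4$, this follows from the first bound in (9). Suppose $0<\|p\|<\alpha\omega r/4$. By strong concavity, $P<P(x)$ on the boundary of $\mathbb B(x,\omega r)\subseteq\mathcal B$. So $P$ has a critical point $x'$ inside this ball, and $\|x'-x\|\le2\|p\|/\alpha$. Since $J_{uv}(x')=0$, the second bound in (9) gives $|J_{uv}(x)|\le Cs\|p\|$. This proves the claim.

The curvature of the indifference curves now controls $q_1$. Direct differentiation gives
$$\partial_vJ_{uv}(x)=-q_1\,v^\top Hv+\|p\|\,v^\top Gv+q_2\,u^\top Hv.$$
By (9), this equals $\vartheta(\|p\|+r)$ for some $|\vartheta|\le Cs/r\le\alpha/4$. Solving for $q_1$,
$$q_1=\lambda\|p\|+\frac{q_2\,u^\top Hv-\vartheta r}{v^\top Hv},\qquad\lambda=\frac{v^\top Gv-\vartheta}{v^\top Hv}\in[c,C].$$
Thus $\|q-\lambda p\|\le Cs$, which gives (8).

**The thin case.** Hypothesis (cap) must hold. Put $A=\|\nabla\mu(a^*)\|$. By (1), $g\le2RAt+2LR^2t^2$ on $a^*+t(\mathcal A-a^*)$. Taking $t$ to be a small multiple of $r^2/(A+r)$ places this set inside $\mathcal G(c_1r^2)\subseteq U$. Hence
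$$r_U\ge\frac{c_3r^2}{A+r},$$
with $c_3$ independent of $c_2$. Thinness gives $A\ge(c_3/c_2-1)r$. Fix $c_2$ so small that this forces $A\ge r$ and $R_0A\ge2(1+LR\omega)r$.

Since $\mathbb B(0,R_0)\subseteq\mathcal A$, optimality gives $\nabla\mu(a^*)^\top a^*\ge R_0A$. For $x\in U$ it follows that
$$\nabla\mu(x)^\top x_0\ge R_0A-r^2-LR\omega r\ge R_0A/2.$$
The vector $v=r_Ux_0/R$ is known to the learner and lies in $D$. It satisfies $\partial_v\mu\ge2c_4r^2$ on $U$, where $c_4=c_3R_0/(8R)$.

Also $\operatorname{osc}_U\mu\le r^2$ and $\operatorname{diam}U\le\omega r$. By the mean value theorem, $|\partial_u\mu|\le C_4r^2/2$ on $U$ for all $u\in D$, where $C_4=2(1+L\omega^2)$. Take
$$\Theta=\{P\in\Theta_0:\ \partial_vP\ge c_4r^2\text{ and }|\partial_uP|\le C_4r^2\text{ on }U,\text{ for all }u\in D\}.$$
For $F\in\mathbb B(Q,\eta/C_0)$ and $u\in D$, we have $|\partial_u(F-\mu)|\le Csr\le Cc_*r^2$ on $U$. So this ball lies in $\Theta$ when $c_*$ is small, and Lemma 3 applies.

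Fix $x\in U$ and put $\lambda=\partial_vQ(x)/\partial_vP(x)\in[c_4/C_4,C_4/c_4]$. Lemma 4, with $\Gamma\le C_4r^2$, gives
$$|\partial_uQ(x)-\lambda\partial_uP(x)|=\frac{|J_{uv}(x)|}{\partial_vP(x)}\le Csr\qquad(u\in D).$$
It remains to check that $y-x\in C(\sqrt\delta/r)D$, where $\delta=g(x)+g(y)$.

Use Definition 2 with $a=a^*$ and $\mathbf n=\nabla\mu(a^*)/L$. By (1), we have $x,y\in K_{2\delta/\alpha}$, and $K_h\subseteq U$ for $h=c_1r^2/L\le1$. If $2\delta/\alpha\le h$, regularity gives the inclusion. Otherwise $\sqrt\delta/r\ge c$, and $y-x\in D$ suffices. This proves (8).

**Conclusion in both cases.** Let $\hat a$ maximize $P$ on $U$, and put $\pi(y)=P(\hat a)-P(y)$. For $y\in U$, both $\nabla P(\hat a)^\top(\hat a-y)$ and $\|y-\hat a\|^2$ are nonnegative, and $\pi(y)$ is within constant factors of their sum. Expanding $\mu$ at $\hat a$ and using (8) gives
$$c\,\pi(y)-Cs\sqrt{g(\hat a)+g(y)}\ \le\ g(y)-g(\hat a)\ \le\ C\pi(y)+Cs\sqrt{g(\hat a)+g(y)}.$$

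At $y=a^*$, the left inequality reads $g(\hat a)+c\pi(a^*)\le Cs\sqrt{g(\hat a)}$. So $g(\hat a)\le Cs^2$ and $\pi(a^*)\le Cs^2$. Hence $a^*\in W'$ when $C_5$ is large enough.

For $y\in W'$, the right inequality gives $g(y)\le Cs^2+Cs\sqrt{g(y)}$. Hence $g(y)\le Cs^2$. ∎

### B.5 Proof for Theorem 2

Fix an epoch. The failure of (2) or (3) adds $O(1)$ to the expected regret, so assume both hold. Recall that $n\epsilon^\gamma=O(n^{1-\gamma(1-\rho)})$.

**The sets $S$.** A call $\mathrm{Halve}(\cdot,\Delta)$ is reliable whenever $\Delta\ge C\epsilon$. As long as all earlier calls meet this condition, induction with Lemma 5 gives, at the start of iteration $j$,
$$\mathcal G(c_1r_j^2)\subseteq S\subseteq\mathcal G(r_j^2).\tag{10}$$
Later calls only shrink $S$. So in every iteration,
$$S\subseteq\mathcal G(r_j^2+C\epsilon).\tag{11}$$

**The cost of Phase I.** There are $O(\log(2n))$ iterations, and iteration $j$ lasts $\tilde O(r_j^{-2\beta})$ rounds. In both modes $r_{\min}\ge n^{-1/(4\beta-4)}$, so $r_j^{-2\beta}\le n^{1/\gamma}$. The term $C\epsilon$ in (11) therefore contributes $\tilde O(\epsilon n^{1/\gamma})$. Since $\gamma\ge1$,
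$$\epsilon n^{1/\gamma}=(n\epsilon^\gamma)^{1/\gamma}\le1+n\epsilon^\gamma.$$

In cap mode all actions lie in $S$, so the remaining cost is $\tilde O(r_{\min}^{2-2\beta})=\tilde O(\sqrt n)$. In ball mode all actions are within $\omega r_j$ of $S$, so $g\le C(r_j+\epsilon)$. The remaining cost is then $\tilde O(r_{\min}^{1-2\beta})=\tilde O(n^b)$.

**The set $W$.** Suppose Phase I finishes. Put $\bar r=\max\{r_{\min},C\epsilon^{1/\beta}\}$, with $C$ so large that every duel in an iteration with $r_j\ge\bar r$ is reliable.

In those iterations (10) holds, and Taylor's theorem gives $\|\nabla\mu-\nabla Q\|\le s_j$ on $U$. In cap mode $U=S$, because $\operatorname{diam}S\le\omega r_j$. So Lemma 6 applies to each of their calls to Refine. Every output contains $a^*$, so every intersection is accepted.

If $\bar r$ is below a suitable constant, the last such iteration calls Refine and has $r_j\le\sqrt2\,\bar r$. Since $W$ only shrinks afterwards,
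$$W\subseteq\mathcal G(C\bar r^{\,2\beta-2}).\tag{12}$$
If $\bar r$ is above that constant, (12) holds because $g\le1$.

**The cost of Phase II.** If $\bar r>r_{\min}$, then (12) bounds the cost by $Cn\epsilon^\gamma$.

If $\bar r=r_{\min}$, then (12) bounds it by $C\sqrt n$ in cap mode and by $Cn^{1-\nu b}$ in ball mode. In this case we also have $a^*\in W$ when Phase II starts, which gives a second bound. As in (11), call $j$ plays in $\mathcal G(2^{-j}+C\epsilon)$. It lasts at most $\min\{n,\tilde O(4^j)\}$ rounds, and at least $4^j$ rounds if completed. So there are $O(\log(2n))$ calls, with total cost $\tilde O(\sqrt n+n\epsilon)$.

Altogether, the epoch costs $\tilde O(\sqrt n+n\epsilon^\gamma)$ in cap mode, and
$$\tilde O\big(n^b+n\epsilon^\gamma+\min\{n\epsilon,\ n^{1-\nu b}\}\big)$$
in ball mode. Summing over the epochs with $n\le T$ proves the theorem. ∎

## Appendix C. Remaining Proofs

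### C.1 Proof for Lemma 1

Given $x\in K_\delta$, it suffices to find $y$ such that $y$ and $y'=y+c\sqrt{h/\delta}\,(x-a)$ both lie in $K_h$. Then $\Lambda=1/c$ works. Note that $\|y'-y\|\le c\sqrt h$ and $0\le\mathbf n^\top(y-y')\le ch$.

**Polytopes.** Write the constraints with unit normals. For each face $F$, including $\mathcal A$ itself, fix a relative interior point $z_F$. Let $m>0$ be the smallest nonzero slack of a constraint at any $z_F$, and put $c=\min\{1/4,m/(8R)\}$.

Let $F$ be the face whose relative interior contains $a$. Then $\mathbf n^\top(a-z_F)=0$. Take
$$y=a+\frac{\sqrt h}{8R}(z_F-a).$$
A constraint that is tight at $z_F$ is tight at $a$ and $y$. It holds at $y'$ because it holds at $x$. Every other constraint has slack at least $m\sqrt h/(8R)\ge\|y'-y\|$ at $y$. So $y'\in\mathcal A$.

Both points are within $\sqrt h/2$ of $a$ and have $\mathbf n^\top(a-\cdot)\le h/4$. So they lie in $K_h$.

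**Smooth bodies.** If $\mathbf n=0$, then $K_h\supseteq a+\frac{\sqrt h}{2R}(\mathcal A-a)$ contains a ball of radius $R_0\sqrt h/(2R)$, which suffices.

Otherwise $a$ is a boundary point, and its inner ball is $\mathbb B(a-R_1\mathbf e,R_1)$, where $\mathbf e=\mathbf n/\|\mathbf n\|$. Take $c=\min\{1/4,R_1/2\}$ and $y=a-ch\,\mathbf e$, which lies in that ball.

Write $y'=a-t\mathbf e+u$ with $u\perp\mathbf e$. Then $ch\le t\le2c\le R_1$ and $\|u\|^2\le c^2h\le R_1t$. So $t^2+\|u\|^2\le2R_1t$, and $y'$ also lies in the ball. Both points are within $\sqrt h/2$ of $a$ and have $\mathbf n^\top(a-\cdot)\le h/2$. So they lie in $K_h$. ∎

### C.2 Proof for Proposition 2

With $k=2$, the proofs of Lemmas 3–6 do not use the Hölder condition. The value $\epsilon$ is now known, and it tends to $0$. In each sufficiently late epoch, proceed as follows, with $C$ a large constant.

1. Run Halve from $\mathcal A$ to obtain sets $S_j$ satisfying (10) for all $r_j^2\ge C\epsilon$.
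2. Go through the $j$ with $C\epsilon\le r_j^2\le\epsilon\log n$, in increasing order of $r_j$. Call Refine on $U=S_j$ with $r=r_j$ and $s=\epsilon/(\omega r_j)$. Intersect the outputs into $W$ as in InFit.
3. Play one point of $W$ against itself for the rest of the epoch.

We have $s\le c_*r_j$, and all duels are reliable. The first two steps take $\tilde O(\epsilon^{-2})=o(n)$ rounds and cost $\tilde O(1/\epsilon)=o(n^\rho)$.

Fix a large $M$. Since $\nabla^2\mu$ is uniformly continuous, $\|\nabla\mu-\nabla Q\|=o(r_j)$ on $S_j$. The calls with $r_j^2\le M\epsilon$ have $s\ge r_j/(\omega M)$. So for large $n$ they all satisfy the hypotheses of Lemma 6.

These calls come first, so $W\subseteq\mathcal G(C'\epsilon/M)$ with $C'$ independent of $M$. Since $M$ is arbitrary, the epoch costs $o(n^\rho)$. Summing over epochs gives the claim. ∎

### C.3 Proof for Proposition 3

Fit, Refine and Part 1 of Halve use (2) but not (3). Part 1 needs only that $a^*\in S$, that $\operatorname{diam}(S)^2\le8\Delta/\alpha$, and that its starting point $x$ lies in $\mathcal G(\Delta)$. So with $S=\mathcal A\cap\mathbb B(x,\sqrt{2\Delta/\alpha})$, it turns a point of $\mathcal G(\Delta)$ into a point of $\mathcal G(\Delta/2)$.

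Repeat this until $x_0\in\mathcal G(r^2)$. Then call Refine under (ball) with $s=L(\omega r)^{\beta-1}$. This uses $O(\log^2(2/r))$ duels of precision at least $cr^\beta$, and finds a point with $g\le Cr^{2\beta-2}$. If $r$ exceeds a suitable constant, any point meets this bound.

For the first claim, take $r=C\epsilon^{1/\beta}$. A single comparison then satisfies (2). For the second, take $r^{2\beta}=C\log^3(2T)/T$ and run duels with $n=T$.

For optimality, use the pair in Appendix A.1 with $f=0$ and $z=0$. If $2sr\le\epsilon$, answering according to $\mu_0$ is admissible for both utilities. Without corruption, the logistic transcripts have KL divergence at most $Ts^2r^2/2$, which is $O(1)$ for $r=T^{-1/(2\beta)}$. In both cases, (5) forces an error of order $s^2=c_0^2r^{2\beta-2}$. ∎

### C.4 Proof for Proposition 4

Translate $\mathcal A$ to $[0,2]$. Take $\mu_0=-\alpha x^2$ and $\mu_1=-\alpha(x-s)^2$, with $s^2=cT^{\rho-1}$ and $c$ small. Their gap functions sum to at least $\alpha s^2/2$. On a pair $(a,a')$, the utility differences are
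$$z_0=\alpha(a'-a)(a+a'),\qquad z_1=\alpha(a'-a)(a+a'-2s).$$

Environment $0$ uses the logistic link $\sigma$ and no corruption. Environment $1$ imitates it as follows.

- If $a+a'<4s$, then $|z_0-z_1|\le8\alpha s^2$. It uses $\sigma$ with the admissible corruption $z_0-z_1$.
- Otherwise $z_0=\lambda z_1$ for some $\lambda\in[1,2]$. It uses the admissible link $z\mapsto\sigma(\lambda z)$ and no corruption.

The two transcripts have the same law, so one environment has regret $\Omega(Ts^2)=\Omega(T^\rho)$. ∎
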